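\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\title{Fastest non-overshooting PI control of a pure delay: a minimax proof of the contact characterization under its regularity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a new proof of Gulgonul's contact theorem for the PI gains that minimize the settling time of $Ke^{-Ls}$ without overshoot. Instead of differentiating the settling time, we fix a time and minimize the largest error after it. The sensitivity of the response to the integral gain is a delayed self-convolution of the error, so it is positive whenever there is no overshoot. For every band $0<\delta<1/2$, these two observations show that a minimizer with non-integer settling time touches the setpoint. It has a second contact under the Wronskian regularity condition that the original proof also uses; we do not remove that condition. We also prove the reduction to a finite horizon, which the original argument takes for granted, and deduce that the optimal value consists of analytic arcs and integer flats. On a flat the minimizers form a two-dimensional set, except at the left endpoint, where the original statement needs correcting. The boundary of this set is given by contacts when $\delta$ is sufficiently small, and also when $\delta<(1+k)^2e^{-2k}$ on the flat of height $kL$. No step is computer-assisted.
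\end{abstract}

\section{Introduction}

Analytical PI tuning for delay processes often aims at the decay rate. A leading example is generic multiplicity-induced dominancy (GMID), in which a real characteristic root of maximal multiplicity is shown to be rightmost \cite{bmn}. Gulgonul \cite{g} studied a time-domain objective for the pure delay plant: settle into a band of width $\delta$ as early as possible without exceeding the setpoint. The main result, Theorem 1 of \cite{g}, describes the optimum through its contacts with the setpoint and the band edge. A later paper treats monotone responses of plants with a lag \cite{g2}. We know of no other proof of the contact theorem.

Two difficulties arise in the original proof. The first concerns the objective. The settling time is discontinuous in the gains, and \cite{g} replaces it locally by a band-entry time, to which the Karush--Kuhn--Tucker conditions are applied. This requires a transversal entry and a nonzero gradient. The second concerns the horizon. The constraint is imposed for all time on an error that tends to zero, so a perturbation that respects every contact might still cause overshoot much later. The original proof does not rule this out.

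This paper removes the first difficulty and settles the second. We pass to a minimax problem at a fixed time, where a single perturbation argument (Lemma 2) serves for both arcs and flats. It needs no entry-time function, transversality or multipliers. The horizon is handled by two separate propositions, which take up the second half of the paper. They rely on the feasibility of the GMID tuning. In \cite{g} that fact rests on a 55-digit interval certificate and an almost periodic expansion; here it follows from three terms of Bessel's inequality.

Relative to the statement in \cite{g}, three points should be noted. First, the wording there announces two contacts before any hypothesis is mentioned, but the proof obtains the second contact from the nonvanishing of a Wronskian, whose full verification is listed as open in the conclusion of \cite{g}. We use the same condition at the same place. \emph{The two-contact claim without that condition is not proved here.} Second, the claim that a flat has a two-dimensional set of minimizers fails at the left endpoint of the flat, and we prove it at all other points. Third, \cite{g} works on an unspecified range $(0,\bar\delta]$. We work on $(0,1/2)$ and need a smaller range only to describe the boundary of the minimizer set.

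The problem, the echo structure, the compactness argument for existence and the identity $u_b=\int u_a$ between the sensitivities are from \cite{g}. The perturbation in Lemma 2 is the classical one of Chebyshev approximation \cite{cheney}. Other borrowed tools are credited where they are used.

Section 2 sets up the problem and Section 3 proves the contact theorem. Sections 4 and 5 prove the two propositions on the horizon, and Section 6 concludes.

\section{Problem formulation and sensitivities}

\subsection{Loop and echo polynomials}

The controller $K_p+K_i/s$ acts on $Ke^{-Ls}$ in unity feedback. Measure time in units of $L$ and put $\theta=(a,b)=(KK_p,KK_iL)$. Let $y$ be the unit step response. The error $x=x_\theta=1-y$, extended by zero to $t<0$, satisfies
\begin{equation}\label{eq:loop}
z(t):=x(t)+a\,x(t-1)=1-b\int_0^{t-1}x(u)\,du,\qquad t\ge0 .
\end{equation}
Its Laplace transform is $1/\Delta$, where $\Delta(s)=s+(as+b)e^{-s}$.

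We have $x=1$ on $[0,1)$. By induction, $x$ is a polynomial in $(t,a,b)$ on each segment $[k,k+1)$, with leading term $(-bt)^k/k!$ in $t$. Since $z$ is continuous,
\begin{equation}\label{eq:jump}
x(k)-x(k^-)=(-a)^k .
\end{equation}
We count each integer $k\ge1$ as two instants, $k^-<k$. A bounded closed time interval is then a finite union of compact pieces, and $x$ is polynomial on each. If $b>0$, it is nonconstant on every segment with $k\ge1$.

\subsection{The sign lemma}

Write $u_a=\partial y/\partial a$, $u_b=\partial y/\partial b$ and $V=x*x$, where $*$ is convolution on $[0,\infty)$.

\medskip\noindent\textbf{Lemma 1 (positive sensitivity).} \emph{For all gains,}
\begin{equation}\label{eq:sens}
u_a(t)=V'(t-1),\qquad u_b(t)=V(t-1).
\end{equation}
\emph{In particular $u_a(1)=1$. If $a\ge0$, $b>0$ and $x\ge0$, then $u_b(t)>0$ for $t>1$, the function $z$ decreases to zero, and $x(t)\le z(N)$ whenever $t\ge N\ge0$.}

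\begin{proof}
The derivatives of $-1/\Delta$ in $a$ and $b$ are $se^{-s}/\Delta^2$ and $e^{-s}/\Delta^2$, which gives \eqref{eq:sens}. If $x\ge0$ and $b>0$, then $V(t)\ge\int_{t-1}^t x>0$ for $t>0$, because $x=1$ on $[0,1)$ and $x$ vanishes on no interval of $[0,\infty)$. By \eqref{eq:loop}, $z$ is nonincreasing and $z\ge x\ge0$, so $\int_0^\infty x\le1/b$. Hence $z$ is integrable and tends to zero.
\end{proof}

\subsection{The constrained problem in minimax form}

The feasible set is $F=\{\theta\in\mathbb R_+^2: x_\theta\ge0\}$. It is closed, and it is bounded because $x(2^-)=1-a-b$. The problem is
\begin{equation}\label{eq:problem}
T_s^*(\delta)=\min_{\theta\in F}T_s(\theta;\delta),\qquad T_s(\theta;\delta)=\inf\{T\ge0: x_\theta(t)\le\delta\ \text{ for all } t\ge T\}.
\end{equation}
For $\delta<1$ every settling time is at least $1$. Define
\[
S(\theta,T)=\sup_{t\ge T}x_\theta(t),\qquad M(T)=\min_{\theta\in F}S(\theta,T).
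\]
The function $S(\cdot,T)$ is a supremum of polynomials, hence lower semicontinuous, so $M(T)$ is attained. Since $x$ is right-continuous,
\begin{equation}\label{eq:equiv}
T_s(\theta;\delta)\le T\iff S(\theta,T)\le\delta .
\end{equation}

\section{The finite-band optimum: contacts from a minimax problem}

\subsection{Reduction to a finite horizon}

Let
\[
\Gamma=\{(0,b):0\le b\le e^{-1}\}\ \cup\ \{((\gamma-1)e^{-\gamma},\,\gamma^2e^{-\gamma}):1\le\gamma\le2\}.
\]
This curve runs from the origin to the GMID point $G=(e^{-2},4e^{-2})$. The next two statements say that the tail can be ignored off $\Gamma$ and that the tunings on $\Gamma$ are slow. Their proofs, in Sections 4 and 5, do not use Lemma 2 or Theorem 1.

\medskip\noindent\textbf{Proposition 1 (inactive tail).} \emph{Let $\theta\in F\setminus\Gamma$ and $b>0$. Then $a>0$, and for every $\eta>0$ there is $N$ such that $0<x<\eta$ on $[N,\infty)$ for all gains in a neighborhood of $\theta$.}

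\medskip\noindent\textbf{Proposition 2 (the exceptional curve).}
\begin{enumerate}
\item[(a)] \emph{For $\theta\in\Gamma$ and $t\ge0$, $x_\theta(t)\ge x_G(t)\ge(1+t)^2e^{-2t}$.}
\item[(b)] \emph{For every $T_1\ge1$ there is an open set $O\supset\Gamma$ such that $S(\theta,T)>M(T)$ for all $\theta\in O$ and $1\le T\le T_1$.}
\item[(c)] \emph{There is $k_0\ge1$ such that, for integers $k\ge k_0$, $\delta\ge S(G,k)$ implies $T_s^*(\delta)<k$.}
\end{enumerate}

The hypothesis $b>0$ is automatic when $\theta\in F$ and $S(\theta,T)<1/2$ for some $T$. Indeed, $b=0$ gives $x(t)+ax(t-1)=1$ with $a\le1$.

\subsection{Contacts and the contact theorem}

Let $\theta\in F$ have settling time $T$. A \emph{setpoint contact} is an instant at which $y=1$. A \emph{band contact} is an instant $t\ge T$ at which $y=1-\delta$, where $t=T$ counts only if $T$ is an integer. These include the types (c1)--(c4) of \cite{g}. A contact at the end of a segment is one polynomial equation in $(a,b)$. A contact inside a segment is a tangency, which adds one unknown time and the equation $y'=0$.

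The gradient of a contact at $t_g$ is $(u_a,u_b)(t_g)$. The regularity condition used in the proof in \cite{g} is that, at the contact times $t_g$,
\begin{equation}\label{eq:W}
W(T,t_g):=u_a(T)\,u_b(t_g)-u_a(t_g)\,u_b(T)\ne0 .
\end{equation}

\medskip\noindent\textbf{Lemma 2 (minimax contacts).} \emph{Let $T\ge1$ and $\mu=M(T)<1/2$, and let $\theta\in F$ attain $M(T)$. The sets $Z=\{t\ge0:x(t)=0\}$ and $E=\{t\ge T:x(t)=\mu\}$ are finite. No direction in the gain plane gives $x$ a positive derivative on $Z$ and a negative derivative on $E$. In particular, $Z$ is not empty.}

\begin{proof}
We have $b>0$, hence $\mu>0$, and $\theta\notin\Gamma$ by Proposition 2(b). By Proposition 1, $a>0$ and there is $N>T$ such that $0<x<\mu/2$ on $[N,\infty)$ for all nearby gains. So $Z$ and $E$ lie in $[1,N]$ and are finite.

A small step in a direction as described would give $x>0$ on $[0,N]$ and $x<\mu$ on $[T,N]$. Near $Z\cup E$ this follows from the sign of the derivative, and elsewhere the inequalities already hold with a uniform margin. This contradicts the definition of $M(T)$. If $Z$ were empty, Lemma 1 would make $(1,\lambda)$ such a direction for large $\lambda$.
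\end{proof}

\medskip\noindent\textbf{Theorem 1 (contact characterization).} \emph{There is $\bar\delta>0$ such that the following holds for every $\delta\in(0,1/2)$.}
\begin{enumerate}
\item[(i)] \emph{Problem \eqref{eq:problem} has a minimizer, and $T_s^*$ is nonincreasing. Apart from finitely many points, each compact subinterval of $(0,1/2)$ splits into finitely many intervals on which $T_s^*$ is either analytic and strictly decreasing or a constant integer.}
\item[(ii)] \emph{Suppose $T=T_s^*(\delta)\notin\mathbb N$. Every minimizer has finitely many contacts, and at least one is a setpoint contact. Under \eqref{eq:W} it has at least two contacts. If moreover the contact gradients are linearly independent, it has exactly two, and it solves the corresponding polynomial system.}
\item[(iii)] \emph{Suppose $T_s^*(\delta)=k\in\mathbb N$. Every minimizer enters the band at the jump, that is, $y(k^-)\le1-\delta\le y(k)$. The set of minimizers has nonempty interior if and only if $\delta$ is not the left endpoint of the flat $\{\delta':T_s^*(\delta')=k\}$. If $\delta\le\bar\delta$ or $\delta<(1+k)^2e^{-2k}$, its boundary consists exactly of the minimizers that have a contact.}
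\end{enumerate}

\begin{proof}
\emph{Existence.} The sets $\{\theta\in F:S(\theta,T)\le\delta\}$ are compact and increase with $T$. They contain $G$ for large $T$, by Proposition 2(a) and Lemma 1. The nonempty ones have a common point, which is a minimizer by \eqref{eq:equiv}. Consequently
\begin{equation}\label{eq:inverse}
T_s^*(\delta)\le T\iff M(T)\le\delta ,
\end{equation}
and $T_s^*$ is nonincreasing.

\emph{Arcs.} Let $T=T_s^*(\delta)\notin\mathbb N$. Every $\theta\in F$ with $S(\theta,T)\le\delta$ has $x(T)=\delta$, since otherwise it would settle before $T$ by continuity. Hence $M(T)=\delta$, and Lemma 2 applies to every minimizer, with $T\in E$. The contacts are the points of $Z\cup(E\setminus\{T\})$, and $Z\ne\emptyset$. If there is only one, then $Z=\{t_g\}$ and $E=\{T\}$. Under \eqref{eq:W} the directional derivatives of $x$ at these two instants can be prescribed freely, contrary to Lemma 2. Finally, at most two vectors in the plane are linearly independent.

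\emph{Flats.} Let $T_s^*(\delta)=k$. The minimizers form the compact set $A=\{\theta\in F:S(\theta,k)\le\delta\}$. Each has $x(k^-)\ge\delta\ge x(k)$, since it does not settle before $k$. By Lemma 1 the gradient of a contact is nonzero, so a minimizer with a contact lies on the boundary of $A$. By Proposition 1, a minimizer outside $\Gamma$ with no contact is interior to $A$.

By \eqref{eq:inverse}, the left endpoint of the flat is $M(k)$. If $\delta=M(k)$, every minimizer has a contact by Lemma 2, so $A$ has empty interior. If $\delta>M(k)$, take $\theta$ attaining $M(k)$, which lies outside $\Gamma$, and lower $b$ slightly. By Lemma 1 and Proposition 1 this gives a minimizer outside $\Gamma$ with no contact, hence an interior point.

Put $\bar\delta=e^{-2k_0}$. If $A$ meets $\Gamma$, Proposition 2(a) gives $\delta\ge S(G,k)\ge(1+k)^2e^{-2k}$. Proposition 2(c) then gives $k<k_0$, so $\delta>\bar\delta$. Under either hypothesis in (iii), $A$ therefore misses $\Gamma$, and its boundary is as stated.

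\emph{Smoothness.} Fix $[\delta_-,\delta_+]\subset(0,1/2)$, put $T_1=T_s^*(\delta_-)$ and take $O$ from Proposition 2(b). Proposition 1 applies at each point of the compact set $\{\theta\in F\setminus O:S(\theta,T_1)\le\delta_+\}$. So this set is covered by a finite union $Q$ of discs in the open quadrant on which $0<x<\delta_-$ beyond a common time $N>T_1$.

For $\delta\in[\delta_-,\delta_+]$ and $T\in[1,T_1]$, it follows that $M(T)\le\delta$ if and only if some $\theta\in Q$ has $x\ge0$ on $[0,N]$ and $x\le\delta$ on $[T,N]$. This condition is built from finitely many polynomial inequalities and real quantifiers. Such a condition defines a semialgebraic set (Tarski--Seidenberg), and a semialgebraic function of one variable is analytic outside a finite set \cite{bcr}. By \eqref{eq:inverse}, this applies to $T_s^*$. Each analytic piece is strictly decreasing or constant. A non-integer value $T$ is taken only at $\delta=M(T)$, so the constants are integers.
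\end{proof}

Without \eqref{eq:W}, the proof still shows that a minimizer on an arc satisfies either two contact equations or one setpoint contact equation together with $W=0$. The explicit bound in (iii) exceeds $3.9\times10^{-2}$, $1.6\times10^{-3}$ and $5\times10^{-5}$ for $k=3,5,7$, so it covers every band at which \cite{g} reports a flat.

\section{The tail: a simple dominant root off the exceptional curve}

Extracting a real characteristic root from a nonnegative solution is standard in oscillation theory \cite{gl}, and asymptotics governed by such a root are studied in \cite{pp}. We need these asymptotics uniformly in the gains. We use Landau's theorem: if the Laplace transform of a nonnegative function has a finite abscissa of convergence, that real point is a singularity of the transform \cite[Ch.~II, \S5]{widder}.

\begin{proof}[Proof of Proposition 1]
\emph{The real root.} Let $-\gamma\le0$ be the abscissa of convergence for $x$. It is finite, because $1/\Delta(s)\to0$ as $s\to-\infty$, whereas $\int_0^\infty xe^{-st}dt\ge1$ for $s\le0$. By Landau's theorem $\Delta(-\gamma)=0$, so $\gamma>0$. Moreover $\Delta$ has no zero in $\operatorname{Re}s>-\gamma$ and is positive on $(-\gamma,\infty)$. With $q=ae^{\gamma}$, this gives
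\begin{equation}\label{eq:shift}
b=a\gamma+\gamma e^{-\gamma},\qquad \Delta(p-\gamma)=p-\gamma+(qp+\gamma)e^{-p},\qquad \Delta'(-\gamma)=1+q-\gamma\ge0 .
\end{equation}
By \eqref{eq:jump} and Lemma 1,
\[
a^{2k}\le x(2k)\le z(2k)=b\int_{2k-1}^\infty x=O(e^{-2k\gamma'})
\]
for every $\gamma'<\gamma$. Hence $q\le1$ and $\gamma\le2$. If $a=0$ or $\gamma=1+q$, then \eqref{eq:shift} puts $\theta$ on $\Gamma$. So $a>0$ and $\gamma<1+q$, and the root is simple.

\emph{Exclusion of $q=1$.} Suppose $q=1$. Then $0<\gamma<2$, so $\gamma=\omega\cot(\omega/2)$ for some $\omega\in(0,\pi)$. Let $\psi(u)=\cos(\omega(u-\frac12))-\cos(\omega/2)$ on $[0,1]$ and $\psi=0$ elsewhere. Direct integration gives
\[
\int_0^1\psi(u)e^{-pu}\,du=\omega\sin(\omega/2)\,\frac{\Delta(p-\gamma)}{p(p^2+\omega^2)} .
\]
Thus $\psi*(e^{\gamma t}x)$ is a multiple of $1-\cos\omega t$ and vanishes at $t=2\pi/\omega$. This is impossible, since $\psi>0$ on $(0,1)$ and $x$ is nonnegative and vanishes on no interval. Hence $q<1$.

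\emph{Uniform asymptotics.} A zero $s=-\gamma+i\zeta$ of $\Delta$ satisfies $|i\zeta-\gamma|=|iq\zeta+\gamma|$, so $\zeta=0$. Choose $\gamma_1>\gamma$ with $ae^{\gamma_1}<1$. On $\operatorname{Re}s\ge-\gamma_1$,
\[
|\Delta(s)|\ge(1-ae^{\gamma_1})|s|-be^{\gamma_1},
\]
so this half-plane contains finitely many zeros. After decreasing $\gamma_1$, it contains only $-\gamma$. By the same bound and Rouch\'e's theorem, nearby gains also have exactly one zero there. That zero is simple, real and continuous in the gains, and we keep the names $-\gamma$ and $q=ae^\gamma$.

The inversion integral of $1/(s\Delta)$, which represents $\int_0^tx$, converges absolutely. Moving it to $\operatorname{Re}s=-\gamma_1$ and using \eqref{eq:loop} gives, uniformly near $\theta$,
\[
z(t)=Ce^{-\gamma t}+O(e^{-\gamma_1t}),\qquad C=\frac{be^{\gamma}}{\gamma\,\Delta'(-\gamma)}>0 .
\]
Since $ae^{\gamma_1}<1$, it follows that
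\[
x(t)=\sum_{0\le j\le t}(-a)^jz(t-j)=\frac{C}{1+q}\,e^{-\gamma t}+O(e^{-\gamma_1t}),
\]
again uniformly. This proves the proposition.
\end{proof}

\section{The GMID point and the tunings that beat it}

\subsection{What is known}

At $G$ the function $\Delta$ has a triple root at $-2$. Integration by parts gives
\begin{equation}\label{eq:D}
\begin{aligned}
D(p):=\Delta(p-2)&=p(1+e^{-p})-2(1-e^{-p})\\
&=p^2\int_0^1(1-2u)e^{-pu}\,du=p^3\int_0^1u(1-u)e^{-pu}\,du .
\end{aligned}
\end{equation}
The last form is the integral factorization of \cite{bmn}. The weighted error $w(t)=e^{2t}x_G(t)$, whose transform is $1/D$, and its polynomial part $3t^2+3t+\frac35$ appear in \cite{g}. Bessel's inequality for Legendre polynomials on a delay window is a known tool of stability analysis \cite{sg}. We combine it with an exact energy identity.

\subsection{Feasibility at and near the GMID point}

\noindent\textbf{Lemma 3 (envelope).} \emph{Let $h(t)=w(t)-w(t-1)$. For all $t\ge0$,}
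\begin{equation}\label{eq:env}
(1+t)^2\le w(t)\le3(1+t)^2,\qquad 1+2t\le h(t)\le7(1+t).
\end{equation}

\begin{proof}
Put $m(t)=\int_0^1w(t-u)\,du$. The three forms of $D$ in \eqref{eq:D} say that, for $t\ge0$,
\[
w(t)+w(t-1)=1+2m,\qquad \int_0^1(1-2u)\,w(t-u)\,du=t,\qquad \int_0^1u(1-u)\,w(t-u)\,du=\frac{t^2}{2}.
\]
Multiplying the first identity by $m'=h$ and integrating from $0$ gives $\int_0^1w(t-u)^2du=m+m^2$. Bessel's inequality for the orthonormal functions $1$, $\sqrt3(1-2u)$ and $\sqrt5(1-6u(1-u))$ now reads
\[
m+m^2\ge m^2+3t^2+5(m-3t^2)^2 .
\]
Hence $0\le m-3t^2\le\frac15$.

It follows that $R=w-(3t^2+3t+\frac35)$ satisfies $|R(t)+R(t-1)|\le\frac15$ for $t\ge0$. On $[-1,0)$ we have $w=0$ and so $|R|\le\frac35$. Therefore $|R(t)|\le(t+4)/5$ for $t\ge0$, and $|h(t)-6t|\le(2t+7)/5$ for $t\ge1$. These bounds give \eqref{eq:env} for $t\ge1$. On $[0,1)$ it holds because $w=h=e^{2t}$.
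\end{proof}

For $0<\kappa\le1$ and small $\varepsilon\ge0$, set
\[
c=2-\varepsilon(1-\kappa),\qquad \theta_\varepsilon=e^{-c}\,(1,\ c+2-\varepsilon),\qquad v(t)=e^{ct}x_{\theta_\varepsilon}(t).
\]
Then $\theta_0=G$. At $\theta_\varepsilon$ we have $\Delta(p-c)=D(p)+\varepsilon(1-e^{-p}-\kappa)$, so
\begin{equation}\label{eq:volterra}
v=w+\varepsilon\,(\kappa w-h)*v .
\end{equation}

\medskip\noindent\textbf{Lemma 4 (feasible paths).} \emph{If $0\le\varepsilon\le10^{-4}\kappa^2$, then $v\ge w/4$. In particular $\theta_\varepsilon\in F$.}

\begin{proof}
Suppose $v\ge0$ on $[0,t)$. Put $g=w+\varepsilon\kappa\,w*v$, so that $v=g-\varepsilon\,h*v$. By \eqref{eq:env}, $w(r)\le3w(r')$ whenever $r\le r'$. Hence $v(r)\le g(r)\le3g(t)$ for $r\le t$.

Let $u_0=14/\kappa-1$. Again by \eqref{eq:env}, $h\le\kappa w/2$ on $[u_0,\infty)$ and $\int_0^{u_0}h\le686/\kappa^2$. Splitting the convolution at $u_0$ gives
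\[
\varepsilon\,(h*v)(t)\le\Big(\frac12+\frac{3\cdot686\,\varepsilon}{\kappa^2}\Big)g(t)\le\frac34\,g(t).
\]
Thus $v(t)\ge g(t)/4\ge w(t)/4>0$. Since $v$ is right-continuous, $\inf\{t:v(t)<0\}$ cannot be finite, and the bound holds for all $t$.
\end{proof}

\subsection{The exceptional curve is slow}

\begin{proof}[Proof of Proposition 2]
(a) For all gains, the transform of $(t+1)x$ is $(\Delta'+\Delta)/\Delta^2=(s+1+ae^{-s})/\Delta^2$. Hence
\[
V'(t)+V(t)+aV(t-1)=(t+1)\,x(t).
\]
On the curved part of $\Gamma$ we have $a=(\gamma-1)e^{-\gamma}$. In terms of $\varphi=V'+\gamma V$, the identity becomes
\begin{equation}\label{eq:phi}
\varphi(t)=(t+1)\,x(t)+(\gamma-1)\int_0^1e^{-\gamma u}\varphi(t-u)\,du .
\end{equation}
This is a Volterra equation with a nonnegative kernel. So $x\ge0$ on $[0,n)$ implies $\varphi\ge(t+1)x\ge0$ there.

Traverse $\Gamma$ from the origin to $G$. The tangent is $(0,1)$ on the straight part and $(2-\gamma)e^{-\gamma}(1,\gamma)$ on the curved part. By \eqref{eq:sens}, the corresponding derivatives of $x(t)$ are $-V(t-1)$ and $-(2-\gamma)e^{-\gamma}\varphi(t-1)$. Suppose $x_\theta\ge0$ on $[0,n)$ for all $\theta\in\Gamma$, as is true for $n=1$. Then both derivatives are nonpositive for $t<n+1$, so $x_\theta\ge x_G>0$ on $[0,n+1)$. Induction and Lemma 3 give (a).

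(b) Choose $N>T_1$ with $z_G(N)<x_G(T_1)$. The path $\theta_\varepsilon$ leaves $G$ with velocity $e^{-2}(1-\kappa,\,2-3\kappa)$, so
\[
\partial_\varepsilon x(t)\big|_{\varepsilon=0}=-e^{-2}\big[\varphi-\kappa(V'+3V)\big](t-1),\qquad \varphi=V'+2V .
\]
By \eqref{eq:phi}, $\varphi\ge(t+1)x_G>0$. For small $\kappa$ the derivative is therefore negative on all of $[1,N]$. By Lemma 4, a small $\varepsilon>0$ gives a feasible $\theta'=\theta_\varepsilon$ with $x_{\theta'}<x_G$ on $[1,N]$ and $z_{\theta'}(N)<x_G(T_1)$. The set
\[
O=\{\theta:\ x_\theta>x_{\theta'}\text{ on }[1,N],\ \ x_\theta(T_1)>z_{\theta'}(N)\}
\]
is open, and it contains $\Gamma$ by (a). Since $x_{\theta'}\le z_{\theta'}(N)$ on $[N,\infty)$, we get $S(\theta,T)>S(\theta',T)\ge M(T)$ for $\theta\in O$ and $1\le T\le T_1$.

(c) Take $\kappa=1/(9k)$, $\varepsilon=10^{-4}\kappa^2$ and $\theta'=\theta_\varepsilon\in F$. On $[0,2k]$, \eqref{eq:env} gives $\kappa w-h\le-t$, and Lemma 4 gives $v\ge t^2/4$. By \eqref{eq:volterra}, $v\le w-\varepsilon t^4/48$ there, and hence
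\[
e^{2t}x_{\theta'}(t)\le(1+2\varepsilon t)\,v(t)\le w(t)-\varepsilon\Big(\frac{t^4}{48}-6t(1+t)^2\Big).
\]
As $\varepsilon$ is a fixed multiple of $k^{-2}$, the right side is at most $w(t)-2$ on $[k-1,2k]$ once $k$ is large. Thus $x_{\theta'}<x_G$ on $[k,2k]$. Also $x_{\theta'}(k^-)<x_G(k)$, because the jump of $x_G$ at $k$ has size $e^{-2k}$. For $t\ge2k$ and large $k$, Lemma 1 and \eqref{eq:env} give
\[
x_{\theta'}(t)\le z_{\theta'}(2k)\le x_G(2k)+x_G(2k-1)<x_G(k).
\]
So if $\delta\ge S(G,k)$, the tuning $\theta'$ settles strictly before $k$.
\end{proof}

\section{Conclusions and open problems}

Once the horizon is finite, the contact theorem follows from the equivalence \eqref{eq:inverse} and the positivity of $x*x$. The horizon can be made finite because a feasible tuning with $b>0$ either has a simple dominant real root or is no faster than the GMID tuning, which can itself be improved. Two questions are left open. The first, already open in \cite{g}, is whether the second contact on arcs can be obtained without assuming \eqref{eq:W}. The second is whether the GMID tuning can tie with the optimum on one of the finitely many flats of height $k<k_0$ when $\delta<1/2$. A negative answer would extend the boundary description in Theorem 1(iii) to all $\delta<1/2$.

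\end{document}
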